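# Scheduling Service Updates: Optimal Regret for Every Bounded Cost Vector

Claude

*Autonomous unpublished manuscript*

**Abstract:** A service hosted at the edge loses value as it ages, at an unknown rate, and each update has a known cost. With $M$ admissible inter-update periods and optimality gap $\Delta$, the existing regret guarantee over $T$ time-slots is of order $M\log T/\Delta$. For bounded costs, we replace $M$ by an effective number of periods $d$, determined by the cost vector and the required precision. We show that $d\le 1+\log_2M$ for all costs and $d\le 6$ for convex costs. A single policy has regret $O(d\log T/\Delta)$ and $O(\sqrt{dT})$. We prove lower bounds of both forms. In particular, for $M\ge5$ we determine the minimax regret, up to universal constants, for each cost vector in $[0,1]^M$ and each horizon.

**Keywords:** edge computing, multi-arm bandits, scheduling, minimax regret

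## 1. Introduction

A copy of a service stored on an edge device becomes less useful as the developer releases newer versions. Replacing the copy restores its value but consumes bandwidth. The operator can usually predict the bandwidth, whereas the users' response to an outdated version has to be learned from feedback.

Narayana, Ravikanti, Deshpande and Moharir [1] modelled this trade-off as a bandit whose arms are the inter-update periods $1,\dots,M$. Their main theorem bounds the regret of a UCB-type policy by $8M\log T/\Delta_{\min}$. This bound pays separately for every period. However, periods of comparable length can be tested together. Moreover, since rewards decrease with age, a short period gives an upper bound on the value of all longer ones.

We determine how much these two facts can save. The answer depends on the costs through one combinatorial quantity. For costs in $[0,1]$, our results include the following.

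| Costs | Gap-dependent regret | Minimax regret |
|---|---|---|
| arbitrary | $O(\log M\cdot\log T/\Delta)$ | $O(\sqrt{T\log M})$ |
| convex | $O(\log T/\Delta)$ | $O(\sqrt T)$ |
| $c_m=m/(m+1)$ | $O(\log\min\{M,2/\Delta\}\cdot\log T/\Delta)$ | $\Theta(\sqrt{T\log\min\{M,T\}})$ |

Theorem 2 is the general upper bound, and it also covers unbounded costs. Theorem 3 gives the minimax regret of each cost vector in $[0,1]^M$. Theorem 4 gives a matching gap-dependent lower bound for concave costs.

### 1.1 Related Work

The closest work is [1], whose model we use. In [2], the cost of age is chosen adversarially in each of $n$ epochs, and the regret under bandit feedback is $O(\sqrt{nM\log M})$. Related timing problems have been studied for security updates [3], restarts [4] and block replacement [5]. The reward models in [2–5] differ from the one here.

In the one-sided bandit of Zhao and Chen [6], an arm reveals the rewards of all arms on one side of it. They play the most informative surviving arm and obtain regret $O(\sqrt{T\log(MT)})$. All their rounds have unit length. Here a round of length $m$ takes $m$ slots and gives only one sample of each age, so we use their rule only among periods within a factor of two of each other. The theory of structured bandits [7,8] describes the regret on a fixed instance as $T\to\infty$. Our upper bounds are instead uniform in $M$, $T$ and the instance.

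Several of our tools come from earlier work. Testing arms against a target value is central to satisficing bandits [9]. Median elimination is due to [10], and it is used to avoid a union bound in [11]. Confidence levels that weaken as the precision increases follow [12]. Convexity is used to discard arms in [13]. The change-of-measure arguments are standard [14]. Our contribution is the effective number of periods, together with the arguments that bound the regret by it from above and below.

## 2. Setting

### 2.1 System Model

Let $M\ge2$ and $[M]=\{1,\dots,M\}$. The age $a(t)$ equals $1$ if an update is requested in slot $t$, and $a(t-1)+1$ otherwise. It may not exceed $M$.

**Definition 1 (Cost and Reward).** An update in slot $t$ costs $c_{a(t-1)}$, where the *cost vector* $0\le c_1\le\dots\le c_M$ is known. Given the past and the current age, the reward in slot $t$ is Bernoulli with mean $\mu_{a(t)}$. The *reward vector* $1\ge\mu_1\ge\dots\ge\mu_M\ge0$ is unknown. Utility is reward minus cost.

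A *round* of length $m$ consists of slots with ages $1,\dots,m$ and is closed by an update of cost $c_m$.

### 2.2 Performance Metric

Put $S_m=\mu_1+\dots+\mu_m$ and $S_0=0$. The *score* $g_m$ and *gap* $\Delta_m$ of period $m$ are given by
$$g_m=\frac{S_m-c_m}{m},\qquad g^*=\max_m g_m,\qquad \Delta_m=g^*-g_m .$$
Let $i^*$ be the smallest optimal period, $\Delta_{\min}=\min_{m\ne i^*}\Delta_m$ and $\Delta=\min\{1,\Delta_{\min}\}$. Ties are allowed, in which case $\Delta=0$ and $1/\Delta=\infty$.

**Definition 2 (Utility Regret).** $\Re(T)$ is the expected utility in slots $1,\dots,T$ of the genie that always uses period $i^*$, minus that of the policy.

### 2.3 Initial Conditions

All policies update in slot 1. The cost of this update cancels in the regret and is ignored.

### 2.4 Goal

We seek the smallest regret achievable for a given cost vector. Policies may be randomized and may know $T$. The letter $C$ denotes a universal positive constant whose value may change between occurrences.

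## 3. Main Results and Discussion

### 3.1 Effective Number of Inter-update Periods

**Definition 3 (Ladder).** Periods $m_1<\dots<m_n$ form a *$\delta$-ladder* for a reward vector $\mu$ if, for all applicable $i$,
$$m_{i+1}\ge2m_i,\qquad \mu_{m_i}-\mu_{m_{i+1}}\ge\delta,\qquad \Delta_{m_i}\le\delta .$$
The $m_i$ are its *rungs*. For $\varepsilon>0$, let $d(\varepsilon)$ be the largest length of a $\delta$-ladder, over all $\delta\ge\varepsilon$ and all reward vectors.

The function $d$ depends only on the costs. It can be computed by solving one linear program in $(\mu,\delta)$ for each sequence of periods.

**Theorem 1.**

(a) *The function $d$ is nonincreasing and satisfies $1\le d(\varepsilon)\le\min\{1+\log_2M,\,1+1/\varepsilon\}$. For every integer $q\ge1$, $d(\varepsilon)\le q\,d(q\varepsilon)$.*

(b) *If $c_M\le1$ and $\varepsilon\le1$, then $d(\varepsilon)\le7+\log_2(1/\varepsilon)$.*

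(c) *If $[M]$ is a union of $r$ intervals on each of which $c$ is convex, then $d(\varepsilon)\le6r$.*

(d) *If $c_m=m/(m+1)$, then $d(\varepsilon)\ge\log_2\min\{M,\varepsilon^{-1/2}\}$.*

Let $\varepsilon_T$ be the smallest $\varepsilon\in\{2^k:k\in\mathbb Z\}$ with $T\varepsilon^2\ge d(\varepsilon)$, and put $d_T=d(\varepsilon_T)$. Part (a) and minimality give
$$T^{-1/2}\le\varepsilon_T\le2,\qquad d_T\le T\varepsilon_T^2\le8d_T. \tag{1}$$

### 3.2 Our Policy: Ladder-Search

The policy repeatedly asks whether some period has score at least a threshold $\theta$. Algorithms 1–3 answer this question at a precision $\eta=2^{-L}$, where $L\ge1$. Every call uses fresh rounds.

For *levels* $\ell=1,\dots,L$, put $w_\ell=2^{-\ell}$ and $\omega_\ell=(2/3)^{L-\ell}$. *Block* $k\ge0$ is $I_k=[M]\cap[2^k,2^{k+1})$. When a block is understood, we write $b=2^k$.

> **Algorithm 1: Probe$(B,\theta)$, for $B\subseteq I_k$**
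>
> 1. Delete from $B$ every $j$ with $1-c_j/j<\theta$.
> 2. For $\ell=1,\dots,L$, as long as $B\neq\emptyset$:
>    - Play $n_\ell=\lceil15(L-\ell+1)/(bw_\ell^2)\rceil$ rounds of length $\max B$.
>    - For $j\le\max B$, let $\hat S_j$ be the average, over these rounds, of the total reward in the first $j$ slots.
>    - Delete from $B$ every $j$ with $(\hat S_j-c_j)/j<\theta-10w_\ell$.
> 3. Return $B$.

The *depth* of a probe is the last level $\ell$ it executes, and its *weight* is $\omega_\ell$. From the estimates of that level, we extrapolate to periods $j\ge b$:
$$U(j)=\frac{\hat S_b+(j-b)\hat\lambda-c_j}{j}+4w_\ell,\qquad \hat\lambda=\frac{\hat S_b-\hat S_{\lfloor b/2\rfloor}}{b-\lfloor b/2\rfloor}.$$

We write Flip$(j,\theta)$ for the coin that runs Probe$(\{j\},\theta)$ and shows heads if the result is nonempty. We use the following guarantee for *median elimination* [10]. Given $n$ coins, it makes at most $Cn$ flips and, with probability at least $0.99$, selects a coin whose heads probability is within $0.01$ of the largest.

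> **Algorithm 2: Trial$(A,\theta)$, for $A\subseteq[M]$**
>
> 1. Delete from $A$ every $j$ with $1-c_j/j<\theta$. If $A$ is empty, return $\emptyset$.
> 2. *Sweep.* Start with an empty list, at the first block that meets $A$, and repeat:
>    - Run Probe$(A\cap I_k,\theta)$ in the current block $k$. If the result is nonempty, list its smallest element.
>    - Stop if the total weight of the probes exceeds $10^6d(\eta)$.
>    - Move to the first later block containing some $j\in A$ with $U(j)\ge\theta$. Stop if there is none.
> 3. If the list is empty, return $\emptyset$. Otherwise apply median elimination to the coins Flip$(j,\theta-11\eta)$ of the listed periods.
> 4. Flip the selected coin once more. Return its period on heads and $\emptyset$ on tails.

> **Algorithm 3: Query$(A,\theta,N)$**
>
> 1. Run Trial$(A,\theta)$ $N$ times. If fewer than $N/2$ trials return a period, return $\emptyset$.
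> 2. Go through the returned periods in order. *Check* each period $j$ by running Flip$(j,\theta-22\eta)$ $N$ times, and return $j$ if at least $N/2$ flips show heads.
> 3. If all checks fail, return $\emptyset$.

Define $L_{\max}\ge1$ by $2^{-L_{\max}}=\varepsilon_T/4$, and put
$$\eta_L=2^{-L},\qquad N_L=3(L_{\max}-L+1),\qquad M_L=\min\{M,\lceil c_M/\eta_L\rceil+2\}.$$

> **Algorithm 4: Ladder-Search** (stopped at slot $T$)
>
> 1. Choose $\hat\imath\in\arg\min_m c_m/m$ and set $u=1-c_{\hat\imath}/\hat\imath$.
> 2. For *phases* $L=1,\dots,L_{\max}$, at precision $\eta_L$:
>    - Run Query$([M_L],\theta,N_L)$ for $\theta=u,\,u-\eta_L,\dots,u-71\eta_L$, until a period $j$ is returned. If none is, go to the next phase.
>    - With $\theta$ the successful threshold, set $\hat\imath=j$ and $u=\theta+2\eta_L$.
>    - Run Query$([M_L]\setminus\{\hat\imath\},\theta-34\eta_L,N_L)$. If it returns $\emptyset$, go to Step 3.
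> 3. Use period $\hat\imath$ in all remaining slots.

**Theorem 2.** *For every cost vector, reward vector and $T\ge1$, Ladder-Search satisfies*
$$\Re(T)\le C(1+c_M)\,\Phi,\qquad\text{where}\quad \Phi=\min\Big\{\sqrt{d_TT},\ \frac{d(\Delta)}{\Delta}\log(2+T\Delta^2)\Big\}. \tag{2}$$
*It also satisfies*
$$\Re(T)\le C\Phi+CM\log(2T)\min\{\log^2(2M),1/\Delta\}+c_M. \tag{3}$$

For bounded costs, (2) replaces the factor $M$ of [1] by $d(\Delta)\le1+\log_2M$, wherever the optimal period lies. For large costs, (3) separates the factor $M$ from $1/\Delta$. Our constants are large, so the improvement is in the order of the regret.

**Remark 1.** The policy and the proof remain valid if $d$ is replaced by any larger function with the properties in Theorem 1(a). One such function is $\min\{1+\log_2M,1+1/\varepsilon\}$, which requires no linear programs.

### 3.3 Lower Bounds on Utility Regret

Let $\rho=c_1-\min_mc_m/m$. This is the largest saving in cost per slot relative to updating in every slot.

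**Theorem 3.** *Let $M\ge5$ and fix any cost vector with $c_M\le1$. For every $T\ge1$,*
$$\frac1C\min\{\rho T,\sqrt{d_TT}\}-1\ \le\ \inf_{\text{policies}}\ \sup_\mu\ \Re(T)\ \le\ C\min\{\rho T,\sqrt{d_TT}\}+1 .$$

For example, the minimax regret is $\Theta(\sqrt T)$ for $c_m\equiv1/2$, uniformly in $M$. For $c_m=m/(m+1)$ it is $\Theta(\sqrt{T\log\min\{M,T\}})$. The latter follows from Theorem 1, because (1) and Theorem 1(a) give $T^{-1/2}\le\varepsilon_T\le(24/T)^{1/3}$.

Call a policy *sub-polynomial* if $\Re(T)\le T^{o(1)}$ for every reward vector with a unique optimal period. Ladder-Search is such a policy.

**Theorem 4.** *Suppose that the sequence $0,c_1,\dots,c_M$ is concave and $c_1\le1/2$. Let $\gamma>0$ satisfy $d(\gamma)\ge200$. There is a reward vector with $\gamma/2\le\Delta\le\gamma$ on which every sub-polynomial policy satisfies*
$$\liminf_{T\to\infty}\frac{\Re(T)}{\log T}\ge\frac{d(\Delta)}{C\Delta}.$$

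## 4. Proofs

### 4.1 Proof of Theorem 1

(a) Monotonicity and the bounds on $d$ follow from the definition. Suppose that $n$ periods satisfy the first two ladder conditions with $\delta$ and have gaps at most $q\delta$. Taking every $q$-th period gives a $q\delta$-ladder, so
$$n\le q\,d(q\delta). \tag{4}$$
Applying this to a longest ladder gives $d(\varepsilon)\le q\,d(q\varepsilon)$.

For (b) and (c), take a $\delta$-ladder of length $n$ and put $\sigma_i=(c_{m_{i+1}}-c_{m_i})/(m_{i+1}-m_i)$. The function $j\Delta_j=jg^*-S_j+c_j$ lies in $[0,\delta m_i]$ at $j=m_i$. Its average increment between consecutive rungs therefore lies in $[-\delta,2\delta]$. Hence
$$\mu_{m_{i+1}}-g^*-\delta\le\sigma_i\le\mu_{m_i}-g^*+2\delta,$$
and so
$$\sigma_i-\sigma_{i+q}\ge(q-4)\delta\qquad(q\ge1). \tag{5}$$

(b) If $n\ge7$, then (5) and $\sigma_{n-1}\ge0$ give $\delta\le\sigma_{n-6}\le1/m_{n-6}\le2^{7-n}$.

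(c) Seven rungs in one interval would give $\sigma_i>\sigma_{i+5}$ within that interval, contradicting convexity.

(d) For $\mu_j=\frac14+\frac1{j(j+1)}$, all scores equal $1/4$ and $\mu_j-\mu_{2j}\ge(2j)^{-2}$. The powers of two up to $\min\{M,\varepsilon^{-1/2}\}$ thus form an $\varepsilon$-ladder. ∎

### 4.2 Proof of Theorem 2

We use four lemmas. Let $m(t)$ be the length of the round containing slot $t$, and put $\bar\Re(T)=\mathrm E\sum_{t\le T}\Delta_{m(t)}$.

**Lemma 1.** *If the last round is assigned any length in $[a(T),M]$, then $\Re(T)\le\bar\Re(T)+c_M$. If it is assigned length $a(T)$, then also $\Re(T)\ge\bar\Re(T)-c_M$.*

*Proof.* Replacing each reward by its conditional mean leaves the expected utility unchanged. A closed round of length $m$ then contributes $mg_m$, and the last round contributes $S_a$, where $a=a(T)$. For every $m\ge a$ we have $ag_m\le S_a\le ag_a+c_M$. In particular, the genie's utility lies in $[Tg^*,Tg^*+c_M]$. Both claims follow. ∎

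We assign the last round its planned length in this subsection, and length $a(T)$ in the lower bounds.

Fix a precision $\eta=2^{-L}$ and put $p=10^{-6}$. We will use
$$\frac{\eta}{w_\ell}\le\omega_\ell,\qquad \frac{L-\ell+1}{w_\ell}\le\frac{2\omega_\ell}{\eta},\qquad\sum_{\ell'\le\ell}\omega_{\ell'}\le3\omega_\ell. \tag{6}$$
The *error* of a level is $e=\max_j|\hat S_j-S_j|/b$, where $j$ ranges up to the length played. All score estimates in the block are then accurate to within $e$. The *$\theta$-charge* of a slot in a round of length $m$ is $(\theta-g_m)^++\eta$.

**Lemma 2.** *Given the history at the start of level $\ell$ of a probe,*
$$\mathrm P(e\ge y)\le p(\eta/y)^3\qquad\text{for all }y\ge w_\ell. \tag{7}$$
*A probe of weight $\omega$ in block $k$ has expected total $\theta$-charge at most $C(\mathrm E[\omega]/\eta+2^k)$.*

*If $g_j\ge\theta$, then Flip$(j,\theta)$ shows tails with probability at most $3p$. If $g_j\le\theta-10\eta-y$ with $y\ge\eta$, it shows heads with probability at most $p(\eta/y)^3$.*

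*Proof.* Put $h=L-\ell+1$ and $z=y/w_\ell\ge1$. The numbers $n_\ell(\hat S_j-S_j)$ are partial sums of at most $2bn_\ell$ independent centred Bernoulli variables. Hoeffding's maximal inequality [15] gives
$$\mathrm P(e\ge y)\le2\exp(-n_\ell by^2)\le2\exp(-15hz^2).$$
Since $hz^2\ge1+(h-1)+(z^2-1)$, this is at most $p\,8^{1-h}z^{-3}$, which is (7). It follows that $\mathrm E[e]\le2w_\ell$.

Level $\ell$ lasts at most $30h/w_\ell^2+2b$ slots. At level 1 the charge per slot is at most $1+\eta$, by Step 1 of the probe. At level $\ell+1$ it is at most $10w_\ell+e+\eta$, where $e$ is the error of level $\ell$. Attribute the charge of level $\ell+1$ to level $\ell$, and condition on the start of level $\ell$. The expected total charge is then at most
$$C\,\mathrm E\sum_{\ell\text{ executed}}\Big(\frac{L-\ell+1}{w_\ell}+bw_\ell\Big),$$
and (6) gives the stated bound.

If $g_j\ge\theta$, tails requires $e>w_\ell$ at some level. If $g_j\le\theta-10\eta-y$, heads requires $e\ge y$ at level $L$. Now apply (6) and (7). ∎

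The next lemma is the main step. It shows that the work done by a sweep can be paid for by the rungs of ladders.

**Lemma 3.** *Suppose that $g_{m^\circ}\ge\theta$ for some $m^\circ\in A$, and that $g^*\le\theta+105\eta$. With probability at least $0.98$, the sweep lists a period with score at least $\theta-11\eta$.*

*Proof.* Call such a period *good*. Let $k^\circ$ be the block of $m^\circ$, and note that $m^\circ$ survives Step 1 of the trial. We analyse a modified sweep that ignores the weight limit, never probes beyond block $k^\circ$, and stops once a good period is listed. If its total weight is at most $10^6d(\eta)$, the actual sweep performs all of its probes.

*Step 1: Extrapolation.* For block $k$ and $j\ge b$, define
$$\lambda_k=\frac{S_b-S_{\lfloor b/2\rfloor}}{b-\lfloor b/2\rfloor},\qquad x_k(j)=\frac1j\sum_{i=b+1}^j(\lambda_k-\mu_i).$$
The sequence $\lambda_k$ is nonincreasing, $\lambda_k\ge\mu_b$, and $0\le x_k(j)\le\lambda_k-\mu_j$. If a probe has depth $\ell$ and its last level has error $e$, then $|\hat\lambda-\lambda_k|\le4e$. Therefore
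$$|U(j)-4w_\ell-g_j-x_k(j)|\le4e. \tag{8}$$

*Step 2: Finding ladders.* Call a probe *faulty* if $e>w_\ell$ at one of its levels $\ell$. Call it *clean* if it is not faulty and returns the empty set. A non-faulty probe can list only a good period, so every non-faulty probe other than the last is clean. A clean probe of depth $\ell$ in block $k$ has two properties.

- Every $j\in A\cap I_k$ has $g_j<\theta-9w_\ell$, since $j$ was deleted by level $\ell$.
- Some *witness* $z\in I_k$ has $g_z\ge\theta-22w_\ell$, and hence $\Delta_z\le127w_\ell$. Any period present at the start of level $\ell$ will do. For $\ell=1$, this uses $g_z\ge-c_z/z\ge\theta-1$.

Call a clean probe *marked* if the next probe is clean and has no greater depth. Consider a marked probe of depth $\ell$ in block $k$. The next probed block contains some $j\in A$ with $U(j)\ge\theta$, and this $j$ has $g_j<\theta-9w_\ell$. By (8),
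$$\lambda_k-\mu_j\ge x_k(j)>w_\ell. \tag{9}$$

Take any $n$ marked probes of depth $\ell$, in blocks $k_1<\dots<k_n$, with witnesses $z_1,\dots,z_n$. Let $3\le i\le n-2$. We have $z_{i-2}<2^{k_i-1}$, so $\mu_{z_{i-2}}\ge\lambda_{k_i}$. The period $j$ supplied by (9) for block $k_i$ lies in a block at most $k_{i+1}$, so $\mu_{z_{i+2}}\le\mu_j$. Thus
$$\mu_{z_{i-2}}-\mu_{z_{i+2}}>w_\ell. \tag{10}$$
Applying (4) with $q=127$ to $z_1,z_5,z_9,\dots$ gives
$$n\le508\,d(\eta). \tag{11}$$

*Step 3: Total weight.* Let $J$ be a fixed interval of blocks. Suppose that, for each depth, $J$ always contains at most $\nu$ marked probes of that depth. Let $W(J)$ be the total weight of the probes in $J$, and let $F$ be the number of faulty ones.

Split the probes in $J$ into maximal consecutive segments of strictly increasing depth. By (6), a segment weighs at most three times as much as its last probe. That last probe is one of the final two probes in $J$, or is faulty, or immediately precedes a faulty probe in $J$, or is marked. The marked probes weigh at most $3\nu$ in total. Hence
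$$W(J)\le3(2+2F+3\nu).$$
Whether a level is executed is determined before it starts, so (6) and (7) give $\mathrm E F\le3p\,\mathrm EW(J)$. Since $W(J)$ is bounded, we may rearrange to obtain
$$\mathrm EW(J)\le10(1+\nu). \tag{12}$$
By (11), (12) and Markov's inequality, the total weight exceeds $10^6d(\eta)$ with probability less than $0.006$.

*Step 4: The target is rarely skipped.* Suppose that the modified sweep lists no good period. Then either a probe before block $k^\circ$ has $U(m^\circ)<\theta$, or block $k^\circ$ has a faulty probe. By (8), the first event also requires a faulty probe. Blocks $k^\circ-1$ and $k^\circ$ therefore contribute probability at most $6p$.

For $k\le k^\circ-2$, put $y_k=\lambda_k-\mu_{2^{k^\circ-1}}\ge0$. At least half of the ages up to $m^\circ$ exceed $2^{k^\circ-1}$, so $x_k(m^\circ)\ge y_k/2$. By (8), the event $U(m^\circ)<\theta$ requires
$$e>w_\ell+y_k/8 \tag{13}$$
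at some level $\ell$ of the probe.

For $s\ge0$, consider the interval $J_s=\{k\le k^\circ-2:y_k\le8\cdot2^s\eta\}$, and put $J_{-1}=\emptyset$. The values of $\mu$ on the blocks of $J_s$ vary by at most $8\cdot2^s\eta$. By (10), we may take $\nu=36\cdot2^s$ for $J_s$, so $\mathrm EW(J_s)\le370\cdot2^s$.

For $k\in J_s\setminus J_{s-1}$, (6) and (7) bound the conditional probability of (13) by $p\,\omega_\ell4^{1-s}$. Summing over executed levels, the probability that (13) ever occurs is at most
$$\sum_{s\ge0}3p\,4^{1-s}\cdot370\cdot2^s=8880p.$$
The total failure probability is less than $0.006+8886p<0.02$. ∎

**Lemma 4.** *For $N\ge2$, Query$(A,\theta,N)$ has the following properties.*

(a) *For $y\ge\eta$, it returns a period with score at most $\theta-32\eta-y$ with probability at most $2^{-N}(\eta/y)^3$.*

(b) *Under the hypotheses of Lemma 3, it returns $\emptyset$ with probability at most $2^{-N}$.*

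(c) *Its expected total $\theta$-charge is at most $CNd(\eta)(1/\eta+\max A)$.*

*Proof.* (a) There are at most $N$ checks. By Lemma 2, the probability is at most $N2^N(p(\eta/y)^3)^{N/2}\le2^{-N}(\eta/y)^3$.

(b) Call a period *sound* if its score is at least $\theta-22\eta$. Because of its final flip, a trial returns an unsound period with probability at most $p$. This holds without any hypothesis.

By Lemmas 2 and 3 and the guarantee of median elimination, a trial returns a sound period with probability at least $0.98-0.01-0.01-4p>0.95$. The probability that fewer than $N/2$ trials do so is at most $2^N(0.05)^{N/2}\le0.45^N$. A sound period fails its check with probability at most $2^N(3p)^{N/2}\le0.01^N$. These two bounds sum to at most $2^{-N}$.

(c) A sweep has total weight at most $10^6d(\eta)+1$ and visits each block at most once. By Lemma 2, its expected charge is at most $C(d(\eta)/\eta+\max A)$. Each listed period accounts for weight 1, so a trial makes at most $Cd(\eta)$ flips.

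Raising the threshold by at most $22\eta$ multiplies a charge by at most $23$. Every flip therefore has conditional expected $\theta$-charge at most $C(1/\eta+\max A)$. It remains to show that the expected number of checks is at most 2.

Let $\pi$ be the probability that a trial returns a period. If $\pi\le1/16$, checking starts with probability at most $2^N\pi^{N/2}\le2^{-N}$, and $N2^{-N}\le1$. If $\pi>1/16$, condition on which trials return periods. The returned periods are independent, and each is sound with probability at least $1-16p$. Each check then succeeds with conditional probability at least $1/2$. ∎

*Proof of Theorem 2.* For the analysis, let Step 2 of the policy run to completion even after slot $T$. Write $\varepsilon=\varepsilon_T$. Let $L^\circ$ be the first phase with $70\eta_L<\Delta$, or $L_{\max}$ if there is none, and put $\eta_\circ=\eta_{L^\circ}$. Then
$$\max\{\varepsilon/4,\Delta/140\}\le\eta_\circ\le\max\{\varepsilon/4,\Delta\}. \tag{14}$$
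Truncation to $[M_L]$ loses little. For $j>M_L$ and $j'\in\{M_L-1,M_L\}$,
$$g_j\le S_{j'}/j'\le g_{j'}+\eta_L. \tag{15}$$

Call a query with threshold $\theta$ and precision $\eta$ *wrong* in either of two cases: it returns a period of score at most $\theta-33\eta$, or it returns $\emptyset$ although its set contains a period of score at least $\theta$. Let $\tau$ be the first phase with a wrong query. If there is none, put $\tau=\infty$ and $\eta_\infty=0$.

*Step 1: Phases without a wrong query.* We claim that at the start of each executed phase $L\le\tau$,
$$u-70\eta_L\le g_{\hat\imath}\le g^*\le u. \tag{16}$$
This holds for $L=1$, since $g_{\hat\imath}\ge u-1$. Suppose it holds for some $L<\tau$. By (15), some period in $[M_L]$ has score at least $u-71\eta_L$, so one of the 72 thresholds succeeds. Let $\theta$ be the first that does.

Either $\theta=u$, or the query at $\theta+\eta_L$ returned $\emptyset$. In both cases $g^*\le\theta+2\eta_L$. The new $\hat\imath$ has score greater than $\theta-33\eta_L$. This proves (16) for $L+1$, and also shows that $\Delta_{\hat\imath}<35\eta_L$.

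If the last query of this phase returns $\emptyset$, then by (15) all other periods have score less than $\theta-33\eta_L$, so $\hat\imath$ is optimal. If it returns a period, that period differs from $\hat\imath$ and has gap less than $69\eta_L$. This is impossible when $70\eta_L<\Delta$.

Consequently, either $\tau\le L^\circ$, or $\tau=\infty$ and no phase after $L^\circ$ is executed. In the latter case, either the final $\hat\imath$ is optimal, or $\eta_\circ=\varepsilon/4$ and the final $\hat\imath$ has gap at most $35\eta_\circ$.

*Step 2: Wrong queries.* Under (16), each of the at most 73 thresholds of phase $L$ satisfies $g^*\le\theta+105\eta_L$. Lemma 4 gives $\mathrm P(\tau=L)\le146\cdot2^{-N_L}$. Since $2^{-N_L}\le(\varepsilon/\eta_L)^3$, summing over $L\le L^\circ$ yields
$$\mathrm P(\tau<\infty)\le C(\varepsilon/\eta_\circ)^3,\qquad \mathrm E\eta_\tau\le C\varepsilon^3/\eta_\circ^2. \tag{17}$$

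Whatever the answers, phase $L$ lowers $u$ by at most $69\eta_L$, and it uses thresholds at most $105\eta_L$ below its initial $u$. Summing the geometric series and using (16), every threshold of phase $L$ satisfies
$$\theta\ge g^*-138\,\eta_{\min\{L,\tau\}}. \tag{18}$$

Let $X$ be the sum of $(\theta-33\eta-g_j)^+$ over all queries that return a period $j$, each with its own $\theta$ and $\eta$. Integrating Lemma 4(a), a query of phase $L$ contributes at most $2^{-N_L}\eta_L$ in conditional expectation. Phases after $L^\circ$ are executed only if $\tau<\infty$, so
$$\mathrm EX\le73\sum_{L\le L^\circ}2^{-N_L}\eta_L+73\,\mathrm P(\tau<\infty)\,\eta_\circ\le C\varepsilon^3/\eta_\circ^2. \tag{19}$$

If $\tau<\infty$, the final $\hat\imath$ was either held at the start of phase $\tau$ or returned afterwards. By (16) and (18), its gap is at most $171\eta_\tau+X$. Together with Step 1, (17) and (19), this bounds the expected gap of the final $\hat\imath$ by $C\varepsilon^3/\eta_\circ^2$.

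*Step 3: Summation.* By (18), the gaps of the query slots up to time $T$ sum to at most 138 times the total charge of the queries, plus $138T\eta_\tau$. Put $E_L=N_Ld(\eta_L)(1/\eta_L+M_L)$. Lemma 4(c) and Step 2 give
$$\bar\Re(T)\le C\Big[\sum_{L\le L^\circ}E_L+\Big(\frac{\varepsilon}{\eta_\circ}\Big)^3\sum_{L\le L_{\max}}E_L+\frac{T\varepsilon^3}{\eta_\circ^2}\Big]. \tag{20}$$

First omit the summand $M_L$ from $E_L$. The first sum is then at most $CN_{L^\circ}d(\eta_\circ)/\eta_\circ$. The second sum is at most $Cd(\varepsilon/4)/\varepsilon\le CT\varepsilon$, so the second term of (20) is at most a constant times the third. By (1) and Theorem 1(a),
$$T\varepsilon^2\le8d(\varepsilon/4)\le32(\eta_\circ/\varepsilon)\,d(\eta_\circ).$$
Since $N_{L^\circ}=3\log_2(8\eta_\circ/\varepsilon)$, the bracket in (20) is at most
$$C\,\frac{d(\eta_\circ)}{\eta_\circ}\log_2\frac{8\eta_\circ}{\varepsilon}.$$
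As $\eta_\circ\ge\varepsilon/4$, this is at most $Cd_T/\varepsilon\le C\sqrt{d_TT}$. By (14), Theorem 1(a) and $\varepsilon\ge T^{-1/2}$, it is also at most $Cd(\Delta)\log(2+T\Delta^2)/\Delta$. It is therefore at most $C\Phi$.

Now restore $M_L$. The bound $M_L\le(c_M+2)/\eta_L$, Lemma 1 and $\Phi\ge\log 2$ prove (2).

For (3), note that $N_L\le C\log(2T)$. The inequality $M_L>1/\eta_L$ holds in at most $\log_2M$ phases, and each of these adds at most $CM\log(2M)\log(2T)$ to (20). Alternatively, $d(\eta_L)\le2/\eta_L$ shows that all the terms containing $M_L$ add at most
$$CM\log(2T)\big(1/\eta_\circ+\varepsilon^2/\eta_\circ^3\big)\le CM\log(2T)/\Delta .$$
Lemma 1 completes the proof. ∎

### 4.3 Proof of Theorem 3

Let $\mathrm P_\mu$ be the law of the first $T$ slots under a fixed policy, and let $Y_j$ count the slots of age $j$. The chain rule [14] and the inequality $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
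$$D(\mathrm P_\mu,\mathrm P_{\mu'})\le\sum_{j:\,\mu_j\ne\mu'_j}\mathrm E_\mu[Y_j]\,\frac{(\mu_j-\mu'_j)^2}{\mu'_j(1-\mu'_j)}. \tag{21}$$
Call a ladder *central* if $\mu_{m_i}\in[1/4,3/4]$ at every rung.

**Lemma 5.** *If $c_M\le1$ and some reward vector has a $\delta$-ladder of length $n\ge6$, then some reward vector has a central $\delta$-ladder of length at least $n/2-2$.*

*Proof.* Suppose first that at least $n/2$ rungs have $\mu_{m_i}\ge1/2$. Since $m_3\ge4$, we have $g^*\ge g_{m_3}\ge1/4$. Put $\mu'_j=(\mu_j-1/4)^+$, and let $z$ be the last age with $\mu_z\ge1/4$. The scores of periods $j\le z$ fall by exactly $1/4$. For $j>z$,
$$S'_j-c_j\le S'_z-c_z\le z(g^*-1/4)\le j(g^*-1/4).$$
The rungs with $\mu_{m_i}\ge1/2$ therefore form a central $\delta$-ladder for $\mu'$.

Otherwise, let $m_s$ be the first rung with $\mu_{m_s}<1/2$. Put $S'_j=\min\{j,S_j+j/4\}$. This sequence is concave and nondecreasing, with $S'_0=0$ and $S'_1\le1$, so its increments form a reward vector $\mu'$. No score rises by more than $1/4$.

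For $j\ge m_{s+1}$ we have $S_j\le(j+m_s)/2\le3j/4$, so $S'_j=S_j+j/4$. At the rungs $m_{s+2},\dots,m_n$, both rewards and scores thus rise by exactly $1/4$. These rungs form the required ladder. ∎

**Lemma 6.** *Let $\mu$ have optimal score $g^*$ and a central $\delta$-ladder of length $n$, and put $K=\lfloor(n-1)/18\rfloor$. There are disjoint sets $V_1,\dots,V_K\subseteq\{2,\dots,M\}$ and vectors $\psi^i$ supported on $V_i$, with $\|\psi^i\|_\infty\le8\delta$, such that the following hold for all $t\in[0,1]^K$.*

(a) *The vector $\mu+\sum_it_i\psi^i$ is a reward vector, with entries in $[1/4,3/4]$ on $\bigcup_iV_i$.*

(b) *The scores outside $\bigcup_iV_i$ are unchanged.*

(c) *The best score in $V_i$ is a continuous convex function $G_i$ of $t_i$ alone, with $G_i(0)\le g^*$ and $G_i(t_i)\ge g^*-\delta+4\delta t_i$.*

*Proof.* Let $s=18(i-1)+1$, $l=m_s$, $m=m_{s+9}$ and $r=m_{s+18}$. Put $V_i=\{j:l<j<r\}$ and
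$$\psi^i_j=\begin{cases}\min\{8\delta,\mu_l-\mu_j\},&l<j\le m,\\-\alpha\min\{8\delta,\mu_j-\mu_r\},&m<j<r.\end{cases}$$
The first minimum equals $8\delta$ for $m_{s+8}\le j\le m$, so the positive entries sum to a number in $[4\delta m,8\delta m]$. The second minimum equals $8\delta$ for $m<j\le m_{s+10}$, a range of at least $m$ ages. We can therefore choose $\alpha\in(0,1]$ with $\sum_j\psi^i_j=0$.

On each of the two ranges, $\mu_j+t_i\psi^i_j$ is a nondecreasing function of $\mu_j$. It lies in $[\mu_j,\mu_l]$ on the first range and in $[\mu_r,\mu_j]$ on the second. This proves (a).

The partial sums of $\psi^i$ vanish outside $V_i$. This proves (b) and shows that $G_i$ is a maximum of affine functions of $t_i$. Finally, period $m$ has gap at most $\delta$ and its score rises by at least $4\delta t_i$, which proves (c). ∎

*Proof of Theorem 3.* Since $g_m\le\mu_1-c_m/m\le g_1+\rho$, updating in every slot has regret at most $\rho T+1$. Together with Theorem 2, this gives the upper bound. By Lemma 1, it suffices for the lower bound to find a reward vector with $\bar\Re(T)\ge\min\{\rho T,\sqrt{d_TT}\}/C$.

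*Case 1: $d_T\ge78$.* Apply Lemmas 5 and 6 to a $\delta$-ladder of length $d_T$ with $\delta\ge\varepsilon_T$. We obtain $\max\{2,d_T/C\}\le K\le d_T$. By Lemma 6(c), there is $t_i\in(0,1/2]$ with $G_i(t_i)=g^*+\delta$. Define
$$\gamma=\sqrt{\frac K{688\,T}},\qquad\mu^0=\mu+\sum_it_i\psi^i,\qquad\mu^i=\mu^0+\frac{\gamma}{2\delta}\psi^i.$$
By (1), $\gamma\le\varepsilon_T\le\delta$, so these are reward vectors. By convexity, $G_i$ has slope at least $\delta/t_i\ge2\delta$ to the right of $t_i$. Under $\mu^i$, every period outside $V_i$ therefore has gap at least $\gamma$.

The sets $V_i$ are disjoint and $\|\mu^i-\mu^0\|_\infty\le4\gamma$. Hence (21) gives $\sum_iD(\mathrm P_{\mu^0},\mathrm P_{\mu^i})\le86\gamma^2T$. Let $T_i$ count the slots with $m(t)\in V_i$. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_i\mathrm E_{\mu^i}[T_i]\le\frac TK+T\sqrt{\frac{43\gamma^2T}{K}}\le\frac{3T}4.$$
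So some $\mu^i$ has $\bar\Re(T)\ge\gamma T/4\ge\sqrt{d_TT}/C$.

*Case 2: $d_T<78$.* We may assume $\rho>0$. Put $h=1$ if $c_1\le1/2$, and $h=2$ otherwise. Consider $\mu_j(x)=1/4+x\mathbf 1\{j\le h\}$ and
$$H(x)=\max_{m\le h}g_m-\max_{m>h}g_m .$$
The function $H$ is continuous and piecewise affine, with slopes in $[1/3,1]$. At $x=1/2$ we have $g_m=1/4+(h/2-c_m)/m$ for $m\ge h$. Since $c_h\le h/2$, it follows that $H(1/2)\ge0$.

If $h=1$, then $H(0)=-\rho$. If $h=2$, then $H(0)\le-1/4+c_5/5\le-\rho/20$. So $H$ has a zero $x_0\in[\rho/20,1/2]$.

Put $\gamma=\min\{\rho/20,1/(10\sqrt T)\}$. Both vectors $\mu(x_0\pm\gamma)$ have entries in $[1/4,4/5]$. By (21), the divergence between their laws is at most $25\gamma^2T\le1/4$, so the total variation distance is at most $1/2$.

Under one of these vectors, all periods $m>h$ have gap at least $\gamma/3$. Under the other, all periods $m\le h$ do. The two values of $\bar\Re(T)$ thus sum to at least $\gamma T/6$, and one of them is at least $\min\{\rho T,\sqrt T\}/C$. ∎

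### 4.4 Proof of Theorem 4

Theorem 1(a) gives $\gamma\le1/199$. Put $c_0=0$. For $x\in[\gamma,2\gamma]$, define
$$\mu_j=\tfrac14+c_j-c_{j-1}+x\mathbf 1\{j=1\}.$$
This is a reward vector with $g_m=1/4+x/m$. Hence $\Delta=x/2$, and all periods $m\ge2$ have gaps in $[\gamma/2,2\gamma]$.

Take a $\delta$-ladder $m_1,\dots,m_n$ of some reward vector, with $n=d(\gamma)$ and $\delta\ge\gamma$. For $2\le i\le n-7$, concavity of $c$ and (5) give
$$\mu_{m_i}-\mu_{m_{i+7}}\ge\sigma_i-\sigma_{i+6}\ge2\gamma .$$
Thus $m_2,m_9,m_{16},\dots$ is a central $2\gamma$-ladder for $\mu$. Lemma 6 provides $K\ge d(\gamma)/C$ alternatives $\mu^i=\mu+\psi^i$. Under $\mu^i$, all periods outside $V_i$ have gap at least $6\gamma$.

The vectors $\psi^i$ do not depend on $x$, and the scores of distinct periods have distinct slopes in $x$. We may therefore fix $x$ so that every $\mu^i$ has a unique optimal period.

Let $A_i$ be the event that $m(t)\in V_i$ in more than $T/2$ slots. For a sub-polynomial policy, Lemma 1 and Markov's inequality give
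$$\mathrm P_\mu(A_i)+\mathrm P_{\mu^i}(A_i^c)\le T^{-1+o(1)}.$$
By the Bretagnolle–Huber inequality [14], the left side is at least $\frac12\exp(-D(\mathrm P_\mu,\mathrm P_{\mu^i}))$. With (21), this yields
$$\sum_{j\in V_i}\mathrm E_\mu[Y_j]\ge\frac{(1-o(1))\log T}{C\gamma^2}.$$
Every slot with age in $\bigcup_iV_i$ belongs to a round of length at least 2, whose gap is at least $\gamma/2$. Summing over the disjoint sets $V_i$ gives
$$\bar\Re(T)\ge(1-o(1))\frac{K\log T}{C\gamma}.$$
Since $\Delta\ge\gamma/2$ and $d(\Delta)\le2d(\gamma)$, Lemma 1 completes the proof. ∎
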